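\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{Diag}
\def\T{\mathrm{T}}
\def\bbR{\mathbb{R}}
\def\bbO{\mathbb{O}}
\def\bbE{\mathbb{E}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Local Solutions of Orthogonal CCA]{Guaranteed Correlation at Local Solutions of\\ Orthogonal Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal canonical correlation analysis (OCCA) and its multiset version (OMCCA) are nonconvex problems that are solved by local methods. We ask how much of the correlation found by classical CCA must survive in a local solution. Our bounds hold at every second-order stationary point and do not depend on the conditioning of the data. For two views and $k$ columns, the value is at least the $(2k-1)$st canonical correlation, and this is optimal for every dataset up to a linear change of features. For any number of views and any weights, the value is within $O(k/r)$ of the global optimum of classical multiset CCA with $r$ columns. When the views share $r$ variates, the worst possible loss is asymptotically $(k-1)/r$ for general weights and $\pi^2(k-1)^2/(2r^2)$ for a chain of views. Finally, if $k\ge2$ and $\ell$ views share $\ell(k-1)+1$ variates, then every second-order stationary point attains perfect correlation, whatever the weights. One variate fewer is not enough.
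\end{abstract}

\section{Introduction}
Canonical correlation analysis (CCA) \cite{hote} looks for linear combinations of the features in two views of a dataset that are as correlated as possible. Its optimal value depends only on the spaces of variates that the views span, so it does not change when the features are rescaled or mixed.

Orthogonal CCA (OCCA) \cite{cugh} asks instead for weight matrices with $k$ orthonormal columns. Zhang, Wang, Bai and Li \cite{zwbl} solved it by a self-consistent-field (SCF) iteration. They also introduced a weighted model for $\ell$ views (OMCCA), in which a graph specifies the pairs of views to be correlated. Their Example~1 indicates that even the one-view subproblem has local maximizers that are not global.

Orthogonality can therefore cost correlation in two ways. The constraint ties the answer to the coordinates of each view, so the global optimum may be small for badly scaled features. In addition, a solver may stop far below that optimum. In this paper we bound both losses at once by answering the following question.
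\begin{quote}
\emph{If classical CCA finds strong correlation in the data, how much of it is guaranteed to be present at an arbitrary local solution of OCCA or OMCCA?}
\end{quote}
The answer is that the orthogonality constraint and local optimization together cost each view essentially $k-1$ directions.

\vskip 1mm
\noindent\textbf{Contributions.}
Let $f\le 1$ be the value of any second-order stationary point, for instance any local maximizer. Let $\mu_r$ be the global optimum of classical multiset CCA with $r$ columns.
\begin{itemize}
\item For two views, $f$ is at least the $(2k-1)$st canonical correlation. No better bound is invariant under changes of features, even for global maximizers (Theorem~\ref{thm:two}).

\item For any number of views and any weights,
\[
1-f\le\frac{r(1-\mu_r)+k-1}{r-k+1-4/k}
\]
whenever the denominator is positive (Theorem~\ref{thm:general}). There are data with $\mu_r=1$ on which even the global maximizer loses nearly $(k-1)/(r-k+1)$. A second bound uses the weight graph and is asymptotically sharp for chains (Theorem~\ref{thm:graph}).

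\item If $k\ge2$ and the views share $\ell(k-1)+1$ variates, then $f=1$, so OMCCA has no spurious local maximizers for any weights (Theorem~\ref{thm:exact}). With $\ell(k-1)$ shared variates the conclusion $f=1$ fails on every connected weight graph.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} recalls the models and discusses earlier work. Section~\ref{sec:two} treats two views. Section~\ref{sec:tool} derives the second-order inequality behind all of our bounds, and Section~\ref{sec:multi} applies it to OMCCA. Section~\ref{sec:examples} constructs worst-case data, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\vskip 1mm
\noindent\textbf{Notation.}
We write $\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\}$. The inner product of matrices is $\langle X,Y\rangle=\tr(X^{\T}Y)$, and $\|\cdot\|$ is the associated Frobenius norm. The column space of $X$ is $\cR(X)$, and $\sym(M)=(M+M^{\T})/2$. The adjoint of a linear map $L$ is $L^*$. Sums over $i,j$ run over all ordered pairs of views.

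\section{Related Work}\label{sec:related}

\subsection{Classical and Orthogonal CCA}
Let $S_i\in\bbR^{n_i\times q}$, $i=1,\dots,\ell$, be centered data matrices, and let $C_{i,j}=S_iS_j^{\T}$. The \emph{variates} of view $i$ are the vectors in $\cV_i=\cR(S_i^{\T})\subset\bbR^q$. Fix weights
\[
\rho_{ij}=\rho_{ji}\ge0,\qquad \rho_{ii}=0,\qquad \sum_{i,j}\rho_{ij}=1.
\]
The pairs with $\rho_{ij}>0$ are the edges of the \emph{weight graph}. The OMCCA model of \cite[Section~5]{zwbl} is
\begin{equation}\label{eq:omcca}
\max_{X_i\in\bbO^{n_i\times k}}\ f(\{X_i\}):=\sum_{i,j}\rho_{ij}
\frac{\tr(X_i^{\T}C_{i,j}X_j)}{\sqrt{\tr(X_i^{\T}C_{i,i}X_i)\,\tr(X_j^{\T}C_{j,j}X_j)}}.
\end{equation}
For $\ell=2$ it is the OCCA problem of \cite{cugh}. The classical model, also stated in \cite{zwbl} and going back to \cite{kett}, maximizes the same function subject to $X_i^{\T}C_{i,i}X_i=I_r$. Putting $W_i=S_i^{\T}X_i$ shows that its optimal value is
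\begin{equation}\label{eq:mu}
\mu_r=\max\Big\{\frac1r\sum_{i,j}\rho_{ij}\tr(W_i^{\T}W_j)\ :\ W_i\in\bbO^{q\times r},\ \cR(W_i)\subset\cV_i\Big\}.
\end{equation}
For two views, $\mu_r$ is the mean of the $r$ largest canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$. If $\dim\bigcap_i\cV_i\ge r$, we say that the views \emph{share $r$ variates}, and then $\mu_r=1$.

The theory in \cite{zwbl}, and its generalization in \cite{li}, concerns monotonicity and convergence to stationary points. Shu \cite{shu} recently proved that the closely related unbalanced Procrustes problem is NP-hard. For sums of traces without the denominators in \eqref{eq:omcca}, Won, Zhou and Lange \cite{wzl} give a certificate of global optimality, and Won, Zhang and Zhou \cite{wzz} give guarantees under a small-noise model. We know of no earlier lower bound on the value of local solutions of \eqref{eq:omcca}.

\subsection{Synchronization on Spheres and Stiefel Manifolds}
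If all views are identical and white, then \eqref{eq:omcca} is a synchronization problem on $\bbO^{r\times k}$. It has no spurious local maximizers on any connected graph when $r\ge k+2$. This is due to Markdahl, Thunberg and Gon\c{c}alves \cite{mtg} for $k=1$ and to McRae and Boumal \cite{mcbo} in general. For quadratic objectives on products of spheres in $\bbR^r$, Mei, Misiakiewicz, Montanari and Oliveira \cite{mmmo} bound the loss of local maximizers by a term of order $1/r$.

These are the closest results to ours, and we borrow from them the idea of averaging the Hessian over a random tangent direction. The new difficulty is that each view in \eqref{eq:omcca} measures orthogonality in its own, arbitrarily ill-conditioned, inner product. The curvature terms of the constraints then have no useful bound. They have to be cancelled exactly.

\subsection{Common Spherical Sections}
If all $\cV_i$ coincide and the weight graph is connected, then $f=1$ means that $\ell$ inner products are proportional on a common $k$-dimensional subspace. For two inner products it is classical that such a subspace exists in dimension $2k-1$; see \cite[Section~1]{doka}. For more of them, existence has been studied by topological methods \cite{doka,blka} and, in the Hermitian case, in quantum error correction \cite{klv}. Liu \cite{liu} found the sharp dimension for Hermitian forms and $k=2$ by adding up the curvature along four variations built from the Pauli matrices. Our averaging in Section~\ref{sec:tool} is of the same kind, with Hurwitz--Radon matrices \cite{shap} of any size. Those papers ask whether one exact solution exists. Our concern is the value of every local solution, on data that need not admit an exact one.

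\section{Local Solutions of Orthogonal CCA}\label{sec:two}

\subsection{Problem Formulation}
As in \cite{zwbl}, we impose the range constraints $\cR(X_i)\subset\cR(S_i)$. After a thin SVD, this amounts to assuming that each $S_i$ has full row rank $n_i\ge k$, and we assume so throughout.

A feasible point is \emph{second-order stationary} if $f'(0)=0$ and $f''(0)\le0$ along every smooth feasible curve through it. Every local maximizer has this property, and Riemannian trust-region methods find such points to any tolerance \cite{bac}.

A \emph{change of features} replaces each $S_i$ by $M_iS_i$ with $M_i$ invertible. It preserves $\cV_i$, $\mu_r$ and $\sigma_j$, but it changes problem \eqref{eq:omcca}.

\subsection{The Guaranteed Correlation}
For $k=1$, OCCA is classical CCA. For larger $k$, the part of $\sigma_1$ is played by $\sigma_{2k-1}$.

\begin{theorem}\label{thm:two}
Let $\ell=2$, $k\ge2$, $2k-1\le\min\{n_1,n_2\}$ and $\sigma_{2k-1}>0$.
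\begin{itemize}
\item[(i)] At every second-order stationary point of \eqref{eq:omcca}, $\sigma_{2k-1}\le f\le\sigma_1$.
\item[(ii)] The infimum of the global maximum of \eqref{eq:omcca}, over all changes of features, equals $\sigma_{2k-1}$.
\end{itemize}
\end{theorem}

Thus the worst local solution and the best solution have the same worst case. Moreover, every local maximizer is within $\sigma_1-\sigma_{2k-1}$ of the global maximum.

\begin{remark}\label{rk:block}
Optimality in each view separately is not enough. Take $C_{1,1}=C_{2,2}=I_n$ and $C_{1,2}=\diag(\sigma_1,\dots,\sigma_n)$, with distinct positive $\sigma_j$ and $n\ge3k-1$. Let $X_1=X_2$ consist of the last $k$ coordinate vectors. Each $X_i$ is globally optimal given the other, so the alternating scheme of \cite{zwbl} cannot increase $f$. Yet $f<\sigma_{2k-1}$. Theorem~\ref{thm:two} supplies a simple test for this situation: at a stationary point with $f<\sigma_{2k-1}$, the Hessian always has a positive eigenvalue.
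\end{remark}

\section{A Second-order Inequality for \eqref{eq:omcca}}\label{sec:tool}

In this section $\ell\ge2$ is arbitrary, and $\{X_i\}$ is a second-order stationary point.

\subsection{Optimality conditions}
We work with variates rather than weight vectors. Put $\phi_i=\|S_i^{\T}X_i\|$ and
\[
U_i=\frac{S_i^{\T}X_i}{\phi_i},\qquad R_{ij}=\langle U_i,U_j\rangle,\qquad
d_i=\sum_j\rho_{ij}R_{ij},\qquad G_i=\sum_j\rho_{ij}U_j-d_iU_i.
\]
Then $\|U_i\|=1$, $f=\sum_{i,j}\rho_{ij}R_{ij}$ and $\langle G_i,U_i\rangle=0$. The coordinates of view $i$ enter only through the matrix $B_i=\phi_i^2S_i^{\T}C_{i,i}^{-2}S_i$.

Call $H_i\in\bbR^{q\times k}$ \emph{tangent for view $i$} if $\cR(H_i)\subset\cV_i$ and $\sym(H_i^{\T}B_iU_i)=\tau I_k$ for some $\tau\in\bbR$. Write such a matrix as $H_i=S_i^{\T}E_i/\phi_i$. Then $H_i^{\T}B_iU_i=E_i^{\T}X_i$ and $H_i^{\T}B_iH_i=E_i^{\T}E_i$, so
\[
(X_i+tE_i)^{\T}(X_i+tE_i)=(1+2t\tau)I_k+t^2H_i^{\T}B_iH_i .
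\]
Let $X_i(t)$ be the orthonormal polar factor of $X_i+tE_i$. For small $t$, $S_i^{\T}X_i(t)$ is a positive multiple of
\[
U_i+tH_i-\tfrac12t^2\,U_iH_i^{\T}B_iH_i+O(t^3),
\]
and the multiple does not affect $f$. With $c_i=\langle H_i,U_i\rangle$, we also have
\[
\frac{U_i+tH_i}{\|U_i+tH_i\|}=U_i+t(H_i-c_iU_i)+t^2\Big(\frac{3c_i^2-\|H_i\|^2}{2}\,U_i-c_iH_i\Big)+O(t^3).
\]
Hence the coefficient of $t$ in $f(\{X_i(t)\})$ is $2\sum_i\langle G_i,H_i\rangle$. It vanishes for all tangent $H_i$, so each $\langle G_i,H_i\rangle$ is zero. The coefficient of $t^2$ is
\begin{multline*}
\sum_{i,j}\rho_{ij}\Big[\langle H_i,H_j\rangle-R_{ij}\|H_i\|^2-(c_i+c_j)\big(\langle H_i,U_j\rangle+\langle H_j,U_i\rangle\big)\\
+R_{ij}\big(c_ic_j+\tfrac32c_i^2+\tfrac32c_j^2\big)\Big]-\sum_i\langle G_i,U_iH_i^{\T}B_iH_i\rangle .
\end{multline*}
We add to it the vanishing quantity
\[
4\sum_ic_i\langle G_i,H_i\rangle=2\sum_{i,j}\rho_{ij}\big[c_i\langle H_i,U_j\rangle+c_j\langle H_j,U_i\rangle-R_{ij}(c_i^2+c_j^2)\big].
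\]
This proves the following lemma.

\begin{lemma}\label{lem:opt}
Let $H_i$ be tangent for view $i$, for $i=1,\dots,\ell$. Define
\[
e_{ij}=\langle H_i,U_j\rangle-\langle H_j,U_i\rangle,\qquad
\omega_{ij}=(c_i-c_j)e_{ij}-\tfrac12R_{ij}(c_i-c_j)^2.
\]
Then
\begin{align}
\sum_j\rho_{ij}\langle H_i,U_j\rangle&=d_ic_i\quad\text{for every } i,\label{eq:first}\\
\sum_{i,j}\rho_{ij}\big[\langle H_i,H_j\rangle-R_{ij}\|H_i\|^2+\omega_{ij}\big]&\le\sum_i\langle G_i,U_iH_i^{\T}B_iH_i\rangle.\label{eq:second}
\end{align}
\end{lemma}

The right side of \eqref{eq:second} can be arbitrarily large when the data are ill-conditioned. However, it vanishes when each $H_i^{\T}B_iH_i$ is a multiple of $I_k$, because $\langle G_i,U_i\rangle=0$. We next arrange for this to hold on average.

\subsection{Hurwitz--Radon test directions}
Let $N=2^k$, and define the $N\times N$ matrices
\[
\gamma_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(a-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(k-a)},\qquad a=1,\dots,k.
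\]
They are symmetric and satisfy $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I_N$. For $s\in\bbR^N$ put
\[
\Gamma(s)=[\gamma_1s,\dots,\gamma_ks]\in\bbR^{N\times k}.
\]
Throughout, $g$ is a centered Gaussian vector in $\bbR^N$ with covariance $I_N/k$.

\begin{lemma}\label{lem:HR}
\begin{itemize}
\item[(i)] $\sym(\Gamma(s)^{\T}\Gamma(s'))=(s^{\T}s')I_k$ for all $s,s'\in\bbR^N$.
\item[(ii)] $\bbE\,\Gamma(g)\Gamma(g)^{\T}=I_N$, and $\bbE\,\Gamma(g)^{\T}M\Gamma(g)=\frac1k\tr(M)I_k$ for symmetric $M$.
\item[(iii)] For $T\in\bbR^{q\times N}$, define the linear map $J_T:\bbR^{q\times k}\to\bbR^N$ by
$s^{\T}J_T(V)=\langle T\Gamma(s),V\rangle$ for all $s$. Then $\|J_T(V)\|\le\|T\|\,\|V\|$.
\end{itemize}
\end{lemma}

Call $T\in\bbR^{q\times N}$ \emph{admissible for view $i$} if
\begin{equation}\label{eq:adm}
\cR(T)\subset\cV_i\quad\text{and}\quad T^{\T}B_iU_i=\Gamma(s)\ \text{ for some } s\in\bbR^N .
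\end{equation}
The range of $\Gamma$ has dimension $N$ inside $\bbR^{N\times k}$. So the second requirement consists of $(k-1)N$ homogeneous linear conditions on $T$, that is, $k-1$ per column. This count is the source of the number $k-1$ in all our results.

\begin{lemma}\label{lem:key}
Let $T_i$ be admissible for view $i$, and put $H_i=T_i\Gamma(g)$, for $i=1,\dots,\ell$. Then $H_i$ is tangent for view $i$ for every value of $g$, and
\begin{equation}\label{eq:key}
\sum_{i,j}\rho_{ij}\big[\langle T_i,T_j\rangle-R_{ij}\|T_i\|^2+\bbE\,\omega_{ij}\big]\le0 .
\end{equation}
\end{lemma}

The matrices $B_i$ no longer appear in \eqref{eq:key}. Averaging over many admissible choices also makes the terms $\omega_{ij}$ small.

\begin{lemma}\label{lem:avg}
Let $L_1,\dots,L_\ell$ be linear maps from a common Euclidean space to $\bbR^{q\times N}$, each of operator norm at most $1$. Suppose that all values of $L_i$ are admissible for view $i$, and that $\tr(L_i^*L_i)=pN$ for every $i$. Then
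\begin{equation}\label{eq:avg}
\frac1N\sum_{i,j}\rho_{ij}\tr(L_i^*L_j)\le pf+\frac4k(1-f).
\end{equation}
\end{lemma}

\section{Orthogonal Multiset CCA}\label{sec:multi}

In this section $f$ denotes the value of an arbitrary second-order stationary point of \eqref{eq:omcca}, and $r\le\min_in_i$.

\subsection{A Bound for Arbitrary Weights}
Our first bound compares a local solution of the orthogonal model with the global solution of the classical one.

\begin{theorem}\label{thm:general}
For every $k\ge1$, every $\ell\ge2$ and all weights, if $r>k-1+4/k$ then
\begin{equation}\label{eq:general}
1-f\le\frac{r(1-\mu_r)+k-1}{r-k+1-4/k}.
\end{equation}
\end{theorem}

In particular, $f\ge\mu_r-O(k/r)$ with an absolute constant. The number of views, the weights, the dimensions $n_i$ and the condition numbers of $C_{i,i}$ play no part. To apply the theorem one need not compute $\mu_r$, since the value of any feasible point of \eqref{eq:mu} may be used in its place.

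\subsection{The Effect of the Weights}
Zhang et al.\ \cite{zwbl} propose keeping only a few weights, for instance those on a spanning tree. On some sparse graphs the term $k-1$ in \eqref{eq:general} can be reduced considerably. The next theorem cuts the graph into overlapping pieces by a quadratic partition of unity, as in the IMS localization formula \cite{cfks}.

\begin{theorem}\label{thm:graph}
Let $\psi_1,\dots,\psi_A\in\bbR^\ell$ be nonnegative vectors, each with at most $m$ nonzero entries, such that $\sum_a\psi_a(i)^2=1$ for every $i$. Put
\[
p=r-m(k-1),\qquad \delta=1-\sum_{i,j}\rho_{ij}\sum_a\psi_a(i)\psi_a(j).
\]
If $p>4/k$, then
\begin{equation}\label{eq:graph}
1-f\le\frac{r(1-\mu_r)+p\,\delta}{p-4/k}.
\end{equation}
\end{theorem}

We call the weights a \emph{chain} if $\rho_{ij}=0$ unless $|i-j|=1$.

\begin{corollary}\label{cor:graph}
Let $k\ge2$.
\begin{itemize}
\item[(i)] For all weights, if $r\ge2\ell k$ then $1-f\le2(1-\mu_r)$.
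\item[(ii)] For a chain and any $m\ge1$ with $p>4/k$, \eqref{eq:graph} holds with $\delta=1-\cos\frac{\pi}{m+1}$.
\item[(iii)] Fix $k$. Consider the supremum of $1-f$ over all $\ell$, all data whose views share $r$ variates, and all second-order stationary points. As $r\to\infty$, it equals
\[
(1+o(1))\,\frac{k-1}{r}\quad\text{over all weights},\qquad
(1+o(1))\,\frac{\pi^2(k-1)^2}{2r^2}\quad\text{over chains}.
\]
The same holds if only global maximizers are considered.
\end{itemize}
\end{corollary}

\subsection{Perfect Correlation}
Take a single vector $\psi_1$ with all entries one in Theorem~\ref{thm:graph}. It follows that $f=1$ when the views share more than $\ell(k-1)+4/k$ variates. A finer argument removes the term $4/k$ and gives the exact threshold.

\begin{theorem}\label{thm:exact}
Let $k\ge2$ and $\ell\ge2$.
\begin{itemize}
\item[(i)] If the views share $\ell(k-1)+1$ variates, then for all weights every second-order stationary point of \eqref{eq:omcca} has $f=1$ and is a global maximizer.
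\item[(ii)] For every connected weight graph, there are data whose views share $\ell(k-1)$ variates and whose global maximum is less than $1$.
\end{itemize}
\end{theorem}

\begin{remark}
The views may contain any number of further variates, correlated in any way. Part (i) is false for $k=1$: two identical views with one feature each have an isolated feasible point with $f=-1$.
\end{remark}

\section{Worst-case Examples}\label{sec:examples}

All our examples come from one observation. A change of features can make $k-1$ prescribed directions of each view useless.

\begin{lemma}\label{lem:delete}
Let $\cK_i\subset\cV_i$ be subspaces of dimension $k-1$, and put
\[
f_0=\max\Big\{\sum_{i,j}\rho_{ij}\langle Z_i,Z_j\rangle\ :\ Z_i\in\bbR^{q\times k},\ \|Z_i\|=1,\ \cR(Z_i)\subset\cV_i\cap\cK_i^\perp\Big\}.
\]
For every $\eta>0$, there is a change of features after which the global maximum of \eqref{eq:omcca} is at most $f_0+\eta$.
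\end{lemma}

\begin{example}[Two views]\label{eg:two}
Choose canonical orthonormal bases $\{w_a\}$ of $\cV_1$ and $\{w'_b\}$ of $\cV_2$, so that $w_a^{\T}w'_b=\sigma_a\delta_{ab}$. Let $\cK_1$ be spanned by $w_1,\dots,w_{k-1}$, and $\cK_2$ by $w'_k,\dots,w'_{2k-2}$. Each of the first $2k-2$ canonical pairs has lost one member, so $f_0=\sigma_{2k-1}$.
\end{example}

\begin{example}[Identical spaces of variates]\label{eg:uniform}
Let $k\ge2$, and let every $\cV_i$ equal the orthogonal sum $\cK_1\oplus\dots\oplus\cK_\ell$. Its dimension is $r=\ell(k-1)$. On a connected weight graph, $f_0=1$ would force all $Z_i$ to be equal. Their columns would then be orthogonal to every $\cK_i$, which is impossible. Hence $f_0<1$.

For uniform weights we can say more. In each block $\cK_b$, at most $\ell-1$ of the $Z_i$ have a nonzero component. The Cauchy--Schwarz inequality gives $\|\sum_iZ_i\|^2\le(\ell-1)\ell$, and so
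\[
1-f_0\ge1-\frac{(\ell-1)\ell-\ell}{\ell(\ell-1)}=\frac1{\ell-1}=\frac{k-1}{r-k+1}.
\]
This matches \eqref{eq:general} except for the term $4/k$ in the denominator.
\end{example}

\begin{example}[A chain]\label{eg:chain}
Let $k\ge2$ and $m\ge1$. Let every $\cV_i$ be the same orthogonal sum of $m+1$ blocks of dimension $k-1$, and let $\cK_i$ be the block with number $i\bmod(m+1)$. Take a chain with equal weights. The component of $Z_i$ in a given block vanishes at every $(m+1)$st view. A path on at most $m$ vertices has largest adjacency eigenvalue at most $2\cos\frac\pi{m+1}$. Therefore
\[
f_0=\max\frac1{\ell-1}\sum_{i=1}^{\ell-1}\langle Z_i,Z_{i+1}\rangle\le\frac{\ell}{\ell-1}\cos\frac{\pi}{m+1}.
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have bounded the correlation at every local solution of OCCA and OMCCA in terms of classical CCA. The two-view bound and the threshold for perfect correlation are exact. The multiset bounds are asymptotically sharp when the views share $r$ variates.

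Two questions remain. We do not know whether the term $4/k$ in Theorems~\ref{thm:general} and~\ref{thm:graph} is needed for $k\ge2$. Also, our guarantees apply to the SCF schemes of \cite{zwbl} only when their output is second-order stationary, which Remark~\ref{rk:block} shows is not automatic. It would be useful to know whether a random start makes it so.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:HR}]
The $(a,b)$ entry of $\sym(\Gamma(s)^{\T}\Gamma(s'))$ is $\frac12s^{\T}(\gamma_a\gamma_b+\gamma_b\gamma_a)s'$, which gives (i).

Next, $\bbE\,\Gamma(g)\Gamma(g)^{\T}=\frac1k\sum_a\gamma_a^2=I_N$. The $(a,b)$ entry of $\bbE\,\Gamma(g)^{\T}M\Gamma(g)$ is $\frac1k\tr(M\gamma_b\gamma_a)$. For $a\ne b$ this vanishes, since $\gamma_b\gamma_a$ is skew-symmetric. This gives (ii).

By (i), $\Gamma(s)^{\T}\Gamma(s)=\|s\|^2I_k$, and hence
\begin{equation}\label{eq:iso}
\|V\Gamma(s)^{\T}\|=\|s\|\,\|V\|\qquad\text{for } V\in\bbR^{q\times k}.
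\end{equation}
Now (iii) follows from $s^{\T}J_T(V)=\langle T,V\Gamma(s)^{\T}\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:adm}, $H_i^{\T}B_iU_i=\Gamma(g)^{\T}\Gamma(s_i)$ for some $s_i$. So $H_i$ is tangent by Lemma~\ref{lem:HR}(i). By Lemma~\ref{lem:HR}(ii),
\[
\bbE\langle H_i,H_j\rangle=\langle T_i,T_j\rangle,\qquad
\bbE\,H_i^{\T}B_iH_i=\tfrac1k\tr(T_i^{\T}B_iT_i)\,I_k .
\]
Take expectations in \eqref{eq:second}. The right side becomes a linear combination of the numbers $\langle G_i,U_i\rangle=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\xi$ be a standard Gaussian vector in the common domain, independent of $g$. Put $T_i=L_i\xi$ and $H_i=T_i\Gamma(g)$. Then $\bbE\langle T_i,T_j\rangle=\tr(L_i^*L_j)$.

Write $x=c_i-c_j$. Since $R_{ij}\le1$,
\[
\omega_{ij}\ge xe_{ij}-\tfrac12x^2\ge-\tfrac12(x-e_{ij})^2=-\tfrac12\langle H_i+H_j,U_i-U_j\rangle^2 .
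\]
For a fixed matrix $V$, \eqref{eq:iso} gives
\[
\bbE\langle H_i,V\rangle^2=\bbE\,\|L_i^*(V\Gamma(g)^{\T})\|^2\le\bbE\|g\|^2\,\|V\|^2=\frac Nk\|V\|^2 .
\]
Take $V=U_i-U_j$, for which $\|V\|^2=2(1-R_{ij})$. We obtain $\bbE\,\omega_{ij}\ge-\frac{4N}k(1-R_{ij})$. Averaging \eqref{eq:key} over $\xi$ and dividing by $N$ gives \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Let $V_i$ be an orthonormal basis matrix of $\cV_i$ whose first $k-1$ columns span $\cK_i$. Replace $S_i$ by $\diag(\epsilon I_{k-1},I)V_i^{\T}$ with $\epsilon>0$. This is a change of features, because the row space is unchanged.

For $X_i\in\bbO^{n_i\times k}$, the first $k-1$ rows have total squared norm at most $k-1$. The remaining rows therefore have total squared norm at least $1$. So the component of $U_i$ in $\cK_i$ has norm at most $\epsilon\sqrt{k-1}$, uniformly in $X_i$. Letting $\epsilon\to0$ proves the claim.
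\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) We have $f=\langle U_1,U_2\rangle\le\sigma_1$ by the definition of $\sigma_1$. For the lower bound, let $r=2k-1$. Let $W_1,W_2\in\bbO^{q\times r}$ contain the first $r$ canonical variates, so that $W_1^{\T}W_2=\diag(\sigma_1,\dots,\sigma_r)$.

Since $rN>2(k-1)N$, there is $\Theta\in\bbR^{r\times N}$ with $\|\Theta\|=1$ such that $T_i=W_i\Theta$ is admissible for view $i$, for $i=1,2$. Then $\|T_i\|=1$ and $\langle T_1,T_2\rangle\ge\sigma_r$.

By \eqref{eq:first}, $\langle H_1,U_2\rangle=fc_1$ and $\langle H_2,U_1\rangle=fc_2$. Hence $e_{12}=f(c_1-c_2)$ and $\omega_{12}=\omega_{21}=\frac12f(c_1-c_2)^2$. Inequality \eqref{eq:key} now yields
\[
\sigma_r\le f\,\big(1-\tfrac12\bbE(c_1-c_2)^2\big).
\]
By Lemma~\ref{lem:HR}(iii),
\[
\bbE(c_1-c_2)^2=\tfrac1k\|J_{T_1}(U_1)-J_{T_2}(U_2)\|^2\le\tfrac4k\le2 .
\]
So the factor multiplying $f$ lies in $[0,1]$. As $\sigma_r>0$, we conclude that $f\ge\sigma_r$.

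(ii) The infimum is at least $\sigma_{2k-1}$ by (i). It is at most $\sigma_{2k-1}$ by Lemma~\ref{lem:delete} and Example~\ref{eg:two}.
\end{proof}

In the next two proofs, $\{W_i\}$ attains the maximum in \eqref{eq:mu}. We let $K_{ij}$ be the operator $\Theta\mapsto W_i^{\T}W_j\Theta$ on $\bbR^{r\times N}$. Its operator norm is at most $1$, and
\begin{equation}\label{eq:trK}
\sum_{i,j}\rho_{ij}\tr(K_{ij})=Nr\mu_r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $p=r-k+1$. The matrices $\Theta\in\bbR^{r\times N}$ for which $W_i\Theta$ is admissible for view $i$ form a subspace of dimension at least $pN$. Let $P_i$ be the orthogonal projector onto a subspace of it of dimension exactly $pN$. Then the maps $L_i\Theta=W_iP_i(\Theta)$ satisfy the hypotheses of Lemma~\ref{lem:avg}.

We have $L_i^*L_j=P_iK_{ij}P_j$ and
\[
K_{ij}-P_iK_{ij}P_j=(I-P_i)K_{ij}+P_iK_{ij}(I-P_j).
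\]
Each term on the right has rank at most $(k-1)N$ and operator norm at most $1$, so its trace is at most $(k-1)N$. By \eqref{eq:trK} and \eqref{eq:avg},
\[
r\mu_r-2(k-1)\le pf+\frac4k(1-f).
\]
This rearranges to $(p-4/k)(1-f)\le r(1-\mu_r)+k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
For each $a$, choose a subspace $\cE_a\subset\bbR^{r\times N}$ of dimension $pN$ such that $W_i\Theta$ is admissible for view $i$ whenever $\Theta\in\cE_a$ and $\psi_a(i)\neq0$. This is possible because at most $m(k-1)N$ linear conditions are involved. On the external direct sum of the $\cE_a$, define
\[
L_i(\Theta_1,\dots,\Theta_A)=W_i\sum_a\psi_a(i)\Theta_a .
\]
Its values are admissible for view $i$. Since $\sum_a\psi_a(i)^2=1$, it has operator norm at most $1$, and $\tr(L_i^*L_i)=pN$.

Let $Q_a$ be the orthogonal projector onto $\cE_a$. The symmetric part of $I-K_{ij}$ is positive semidefinite, so
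\[
\tr(Q_aK_{ij}Q_a)\ge pN-\tr(I-K_{ij}),\qquad \tr(I-K_{ij})\ge0 .
\]
The products $\psi_a(i)\psi_a(j)$ are nonnegative, and their sum over $a$ is at most $1$. Hence
\[
\tr(L_i^*L_j)=\sum_a\psi_a(i)\psi_a(j)\tr(Q_aK_{ij}Q_a)\ge pN\sum_a\psi_a(i)\psi_a(j)-\tr(I-K_{ij}).
\]
By \eqref{eq:trK} and \eqref{eq:avg}, we get $p(1-\delta)-r(1-\mu_r)\le pf+\frac4k(1-f)$, which is \eqref{eq:graph}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
(i) Use the single vector of all ones, so that $m=\ell$ and $\delta=0$. Since $4/k\le2\le\ell$, we have $p-4/k\ge r-\ell k\ge r/2$.

(ii) Let $\theta=\pi/(m+1)$. For integers $a$, put
\[
\psi_a(i)=\sqrt{\tfrac{2}{m+1}}\,\sin((i-a)\theta)\quad\text{if } 1\le i-a\le m,
\]
and $\psi_a(i)=0$ otherwise. Only finitely many of these vectors are nonzero. The vector with entries $\sqrt{2/(m+1)}\sin(s\theta)$, $s=1,\dots,m$, is a unit eigenvector of the path on $m$ vertices, with eigenvalue $2\cos\theta$. Therefore $\sum_a\psi_a(i)^2=1$ and $\sum_a\psi_a(i)\psi_a(i+1)=\cos\theta$.

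(iii) Here $\mu_r=1$. The upper bounds follow from Theorem~\ref{thm:general} and from (ii) with $m=\lfloor(r-\sqrt r)/(k-1)\rfloor$, for which $p\ge\sqrt r$. The lower bounds, already for global maximizers, follow from Lemma~\ref{lem:delete}. For general weights use Example~\ref{eg:uniform} with $\ell=\lceil r/(k-1)\rceil$. For chains use Example~\ref{eg:chain} with $m+1=\lceil r/(k-1)\rceil$ and $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (ii) follows from Lemma~\ref{lem:delete} and Example~\ref{eg:uniform}. For (i), let $\cV=\bigcap_i\cV_i$ and $r=\dim\cV>\ell(k-1)$. Counting linear conditions, we find $T\in\bbR^{q\times N}$ with $\|T\|=1$ and $\cR(T)\subset\cV$ that is admissible for every view.

Put $z_i=J_T(U_i)\in\bbR^N$. For every $s$, the matrix $T\Gamma(s)$ is tangent for all views. So \eqref{eq:first} gives
\begin{equation}\label{eq:harm}
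\sum_j\rho_{ij}z_j=d_iz_i\qquad\text{for every } i .
\end{equation}

\emph{Step 1: $z_i^{\T}z_j=\|z_i\|\,\|z_j\|$ on every edge.} We use a nodal-domain argument in the manner of Fiedler \cite{fied}. Suppose the claim fails on some edge. Then there is $w\in\bbR^N$ such that the numbers $v_i=w^{\T}z_i$ have strictly opposite signs at its two ends. Replacing $w$ by $-w$ if necessary, we may assume that $\mathcal I=\{i:v_i>0\}$ has at most $\ell/2$ elements.

Let $\Delta=\diag(d_1,\dots,d_\ell)-[\rho_{ij}]$, and split $v=v^+-v^-$ into its positive and negative parts. By \eqref{eq:harm}, $\Delta v=0$. Therefore
\begin{equation}\label{eq:nodal}
(v^+)^{\T}\Delta v^+=(v^+)^{\T}\Delta v^-=-\sum_{i,j}\rho_{ij}v_i^+v_j^-<0 .
\end{equation}

Choose $T'\ne0$ with $\cR(T')\subset\cV$ such that, for each $i\in\mathcal I$, the matrix $T'$ is admissible for view $i$ and $J_{T'}(U_i)=0$. This is possible because the number of linear conditions is at most
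\[
kN|\mathcal I|\le\tfrac12k\ell N\le\ell(k-1)N<rN ,
\]
where we used $k\ge2$. Apply Lemma~\ref{lem:key} with $T_i=v_i^+T'$. All $c_i$ vanish, and hence so do all $\omega_{ij}$. Thus \eqref{eq:key} reads $-\|T'\|^2(v^+)^{\T}\Delta v^+\le0$, which contradicts \eqref{eq:nodal}.

\emph{Step 2: $f=1$.} Put
\[
x_i=\|z_i\|\in[0,1],\qquad y_i=\sqrt{1-x_i^2},\qquad D=\sum_{i,j}\rho_{ij}\|z_i-z_j\|^2 .
\]
Apply Lemma~\ref{lem:key} with $T_i=T$ for all $i$. Then $c_i=g^{\T}z_i$ and $e_{ij}=c_j-c_i$, so
\[
\bbE\,\omega_{ij}=-\frac1k\Big(1+\frac{R_{ij}}2\Big)\|z_i-z_j\|^2 .
\]
Since $R_{ij}\le1$ and $k\ge2$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:D1}
1-f\le\tfrac34D .
\end{equation}

We now estimate $D$ in two ways. First, \eqref{eq:harm} implies $\sum_{i,j}\rho_{ij}z_i^{\T}z_j=\sum_{i,j}\rho_{ij}R_{ij}x_i^2$, and so
\begin{equation}\label{eq:D2}
D=\sum_{i,j}\rho_{ij}(1-R_{ij})(x_i^2+x_j^2).
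\end{equation}

Second, the bilinear form $\langle V,V'\rangle-J_T(V)^{\T}J_T(V')$ is positive semidefinite by Lemma~\ref{lem:HR}(iii). The Cauchy--Schwarz inequality for this form, together with Step 1, gives $R_{ij}\le x_ix_j+y_iy_j$ on every edge. Hence, on every edge,
\begin{align*}
\|z_i-z_j\|^2=(x_i-x_j)^2&=(1-x_ix_j-y_iy_j)(1-x_ix_j+y_iy_j)\\
&\le(1-R_{ij})(1-x_ix_j+y_iy_j).
\end{align*}
Sum this with the weights $\rho_{ij}$, add \eqref{eq:D2}, and use $y_iy_j\le1-\frac12(x_i^2+x_j^2)$. The result is
\[
2D\le\sum_{i,j}\rho_{ij}(1-R_{ij})\Big(2+\tfrac12(x_i-x_j)^2\Big)\le\tfrac52(1-f).
\]
Combined with \eqref{eq:D1}, this gives $1-f\le\frac{15}{16}(1-f)$. Since $f\le1$, we conclude that $f=1$.
\end{proof}

\end{document}
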